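# The Price of Asymmetry: Speed, Bias and Stability of Decentralized Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized momentum SGD (DmSGD) has an inconsistency bias that grows with the momentum coefficient. DecentLaM removes this growth, but its authors observed that it needs a symmetric weight matrix. Many inexpensive topologies, however, are directed or change in every round.

We show that the difficulty is shared by all linear methods, whatever their memory, schedule, number of messages or local computation. Take a vertex-transitive symmetric network with second eigenvalue $\lambda_2\ge0$, and problems with condition number $\kappa\ge16$. The error after $T$ rounds on this network, multiplied by the overshoot of the same method on a directed ring, is at least $\frac1{100}\exp(-12(1-\lambda_2)T/\kappa)$. Methods that do not blow up therefore need $\Theta\big(\frac{\kappa}{1-\lambda_2}\log\frac1\epsilon\big)$ rounds, and the prefactor is the square of the accelerated one. For constant hyper-parameters and large effective learning rates, we determine the smallest possible bias exactly. It contains the full momentum amplification, and DmSGD with a look-ahead step attains it. The limits persist on symmetric one-peer networks for methods that send one vector per round.

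## 1. Introduction

Decentralized training replaces the global average of parallel SGD with an average over neighbors. The saving is largest on directed and one-peer topologies, where a node receives a single message per round [2, 3]. The cost is an *inconsistency bias* caused by differences between local data sets.

Yuan et al. [1] showed that this bias dominates large-batch training, and that momentum $\beta$ multiplies it by $1/(1-\beta)^2$ in squared norm. Their method, DecentLaM, removes the factor. They also remark that it needs symmetric weights to converge in practice. Table 1, which follows from Proposition 1 below, shows that the restriction matters already on eight nodes.

| Topology, $n=8$ | DecentLaM on quadratics |
|---|---|
| Static and symmetric | stable for every $\beta<1$ |
| Static exponential (directed) | unstable for $\beta\ge0.58$ |
| One-peer exponential | unstable for $\beta\ge0.88$ |
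| Random matching | unstable in mean square for $\beta\ge0.75$ |

*Table 1. The instabilities occur at every learning rate.*

This leads to two questions.

- Can a better method keep the speed of momentum, remove its bias, and tolerate such topologies without being retuned?
- If not, what is the best possible trade-off?

The answer to the first is negative for every linear method. Our contributions are as follows.

- We prove a lower bound on the product of a method's error on a symmetric network and its overshoot on a directed ring (Theorem 1). Unless the method blows up, this rules out Nesterov acceleration, Chebyshev acceleration, and even the additive complexity $\kappa+1/(1-\lambda_2)$.
- For constant hyper-parameters we find the optimal relation between effective learning rate and bias (Theorem 2). In particular, no such method that is tuned only to the smoothness constant is both exact and stable on all directed networks.
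- We extend these limits to symmetric one-peer networks (Theorem 3), and we give methods that attain them without knowing the network (Theorems 4 and 5).

Sec. 2 reviews related work and Sec. 3 defines the class of methods. Sec. 4 examines DecentLaM. Secs. 5 and 6 contain the lower and upper bounds. All proofs are in the appendices.

## 2. Related Works

**Decentralized momentum.** Momentum has been combined with gossip by averaging the momentum buffer [4], by building it from model differences [1, 5], and by tracking it [6]. The steady-state bias of plain decentralized SGD (DSGD) is analyzed in [7]. These works study particular algorithms.

**Bias correction and acceleration.** EXTRA, D², NIDS and gradient tracking remove the bias [8–11]. On symmetric networks NIDS needs no network-dependent step size and uses $O((\kappa+\frac1{1-\lambda_2})\log\frac1\epsilon)$ rounds [10]. The optimal prefactor is $\sqrt{\kappa/(1-\lambda_2)}$ [12, 13]. On time-varying and directed networks, a $\sqrt\kappa$ dependence remains attainable with parameters tuned to the network [14, 15]. The lower bounds of [12, 14] therefore cannot show what is lost without such tuning.

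**Instability on directed networks.** Saddle-point dynamics can fail on directed graphs [16], and high-order consensus loses stability on large graphs [17]. Limits of stochastic push-pull on time-varying digraphs are studied in [18]. In the other direction, a weak coupling gain makes a continuous-time exact method converge on balanced digraphs [19]. We know of no earlier lower bound on the cost of this robustness for all linear methods.

**Acceleration and robustness.** Centralized accelerated methods accumulate oracle errors [20] and can diverge when Hessians change between steps [21]. Treating time-invariant algorithms as feedback systems, as we do in Theorem 2, follows [22–24]. The last step in the proof of Theorem 1 is Bernstein's classical argument that a nearby pole limits the accuracy of an approximation. An analogous loss of a quadratic speedup is known for quantum algorithms without inverse queries [25].

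## 3. Linear Decentralized Methods

**Problem.** A network of $n$ nodes minimizes $\frac1n\sum_i f_i(x)$ over $\mathbb R^d$, starting from $0$. The minimizer is $x^\star$. As in [1, Sec. 4], we isolate the inconsistency bias by using full-batch gradients. Our lower bounds use quadratics, for which unbiased gradient noise does not change the expected iterates. By Jensen's inequality they hold at every batch size.

**Notation.** The matrix $\mathbf x\in\mathbb R^{n\times d}$ stacks the local models, $\bar x$ is their average, and $\mathbf x^\star$ stacks $n$ copies of $x^\star$. Stacked variables carry the Frobenius norm, and operators the spectral norm. Let $F(\mathbf x)=\sum_if_i(x_i)$ and $\mathbf g^{(k)}=\nabla F(\mathbf x^{(k)})$. We write $J=\frac1n\mathbf 1\mathbf 1^T$, and $\Pi$ for the cyclic shift $(\Pi\mathbf x)_i=x_{i+1}$.

**Assumptions.**

**A.1** A *network* is a nonnegative doubly stochastic matrix $W$ with $\rho(W):=\|W-J\|<1$.

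**A.2** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.

**A.3** The *nominal network* $W_0$ is symmetric and vertex-transitive.

Rings, tori, hypercubes and the complete graph satisfy A.3. For a symmetric network, $\lambda_2$ is its second largest eigenvalue. A *directed ring* is a network $tI+(1-t)\Pi$ with $0<t<1$. A *quadratic problem* satisfies A.2 with $f_i(x)=\frac12x^TH_ix-c_i^Tx$. We set
$$b^2=\frac1n\|\nabla F(\mathbf x^\star)\|^2,\qquad R=\frac{\|\nabla F(\mathbf 0)\|}{\mu\sqrt n}.$$
Thus $b$ is the data inconsistency of [1], and $\|x^\star\|\le R$.

**Linear methods.** In a *linear method* all nodes run the same program. Between communication rounds, a node may do the following finitely many times:

- form a linear combination of stored vectors;
- evaluate $\nabla f_i$ at a stored vector;
- minimize $f_i(x)+\frac a2\|x\|^2-\langle u,x\rangle$ for a stored vector $u$ and some $a\ge0$.

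In a round, any number of stored vectors undergo partial averaging $\mathbf y\mapsto W\mathbf y$. After $T$ rounds the nodes output a stored vector $\mathbf x^{(T)}$.

All coefficients are real and fixed in advance. They may change from round to round, and may depend on $T$, $\mu$, $L$ and $W_0$. The class contains momentum, tracking and primal-dual methods, local steps, restarts and learning-rate schedules.

**Error and amplification.** The *error* $E_T$ is the smallest number such that
$$\|\bar x^{(T)}-x^\star\|\le E_T\,R$$
for all quadratic problems on $W_0$. The *amplification* $A_T$ is the smallest number, at least $1$, such that
$$\|\mathbf x^{(T)}\|/\sqrt n\le A_T\,R$$
for all quadratic problems on directed rings. A small $A_T$ does not require any progress on directed rings. It only requires the models to stay of moderate size.

## 4. DecentLaM Needs Static Symmetric Weights

With weight matrices $W_k$, DecentLaM is the recursion [1, Appendix B]
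$$\mathbf x^{(k+1)}=W_k(\mathbf x^{(k)}-\gamma\mathbf g^{(k)})+\beta(\mathbf x^{(k)}-\mathbf x^{(k-1)}).\tag{1}$$
Take $f_i(x)=\frac h2\|x\|^2$ for all $i$. Call (1) *stable* if it tends to zero from all initial values, for every $h\in(0,1/\gamma]$.

**Proposition 1.** *Let $0<\beta<1$. (Proof in Appendix B.)*

*(a) On a static network, (1) is stable if and only if every eigenvalue $w$ of $W$ satisfies*
$$\frac{(\operatorname{Re}w+\beta)^2}{(1+\beta)^2}+\frac{(\operatorname{Im}w)^2}{(1-\beta)^2}\le1.$$

*(b) On the one-peer exponential graph $W_k=\frac12(I+\Pi^{2^{k\bmod s}})$ with $n=2^s\ge4$, it is unstable if $\beta^s\ge2/3$.*

*(c) On independent uniform perfect matchings with weights $\frac12$, it is stable in mean square if and only if $2\beta^2-\frac{\beta}{n-1}\le1$.*

Real eigenvalues always pass test (a), which explains the remark in [1]. The threshold in (c) tends to $1/\sqrt2$. It concerns second moments, so it does not contradict the successful run on random matchings reported in [1].

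## 5. The Limits of Bias Removal

### 5.1 Arbitrary schedules

Let $\delta=\frac{1-\lambda_2}{1+\lambda_2}$ for the nominal network.

**Theorem 1.** *Under A.1–A.3, if $\kappa\ge16$, every linear method satisfies*
$$\boxed{\;E_T\cdot A_T\;\ge\;\frac1{100}\exp\Big(-\frac{12\,\delta\,T}{\kappa}\Big)\;}\tag{2}$$
*for every $T\ge1$. It suffices to measure $A_T$ in dimension four, on rings of any one size $n\ge2T$. (Proof in Appendix D.)*

**Intuition.** Rotate the local Hessians by an angle $\theta$. The solution, as a function of $\theta$, has a pole at imaginary distance about $1/\sqrt\kappa$. An output that is accurate for real $\theta$ must be large slightly beyond that pole. An imaginary rotation of the Hessians is equivalent to a non-symmetric weight matrix of norm only $1+O(\delta/\kappa)$. Finally, directed rings can imitate every matrix of norm one.

**Corollary 1.** *Suppose also that $W_0\succeq0$ and $\epsilon\le10^{-8}$. The fewest rounds in which a linear method can have $E_T\le\epsilon$ and $A_T\le\epsilon^{-1/2}$ is*
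$$\Theta\Big(\frac{\kappa}{1-\lambda_2}\log\frac1\epsilon\Big).$$

For $W_0=J$, (2) says that every linear decentralization that reproduces an accelerated parallel method on the complete graph blows up on directed rings once $\kappa$ is large.

The next corollary covers the shorter horizons on which momentum methods are used.

**Corollary 2.** *Let $\nu=2+\log A_T$, and suppose $4\nu^2+\nu\delta T\le\kappa$. If a linear method guarantees*
$$\|\bar x^{(T)}-x^\star\|\le10^{-6}\|x^\star\|+B\,b$$
*for all quadratic problems on $W_0$, then*
$$B^2\ge\frac{10^{-10}}{\mu^2(4\nu^2+\nu\delta T)}.\tag{3}$$

Hence, within this range of horizons, a method with bounded amplification pays for a shorter run with a larger bias.

**Remark 1.** The bad network need not be poorly connected. If $A_T$ is measured on the networks with $\rho(W)\le\rho_0$, then (2) holds with an extra factor $\rho_0^T$ on the right (Appendix C).

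### 5.2 Constant hyper-parameters

A linear method is *time-invariant* if, on a static network,
$$\mathbf x^{(k)}=-\sum_{j=1}^kp_j(W)\,\mathbf g^{(k-j)}$$
for real polynomials $p_j$ of degree at most $j$. Put
$$G(\zeta,w)=\sum_{j\ge1}p_j(w)\zeta^j,\qquad \eta=\lim_{t\uparrow1}\,(1-t)\,G(t,1).$$
We assume that this *effective learning rate* exists and that $0<\eta<\infty$. For DmSGD and DecentLaM it is $\gamma/(1-\beta)$. A method with $K$ rounds per gradient is included by replacing $\zeta$ with $\zeta^K$, which repeats each iterate $K$ times.

Call the method *safe* if $\limsup_TA_T^{1/T}\le1$ for every $\mu\in(0,L)$. Its *bias factor* is
$$S(W)=\sup\ \limsup_{k\to\infty}\frac{\|\mathbf x^{(k)}-\mathbf x^\star\|}{\sqrt n\,b},$$
where the supremum is over problems with $H_i=hI$, $0<h<L$ and $b>0$.

**Theorem 2.** *Let a time-invariant method be safe, and put $r=2/(\eta L)$. (Proof in Appendix E.)*

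*(a) On every symmetric network,*
$$S(W)\ge\frac\eta2\cdot\frac{1+\lambda_2}{1-\lambda_2}-\frac1L.\tag{4}$$

*(b) For every $\rho\in(0,1)$,*
$$\sup_{\rho(W)\le\rho}S(W)\ge\frac1L\cdot\frac{\rho^r}{1-\rho^r}.\tag{5}$$

**Remark 2.** For $\eta=\gamma/(1-\beta)$, the leading term of (4) gives the squared bias
$$\frac{\gamma^2b^2}{(1-\beta)^2(1-\lambda_2)^2}.$$
This is the expression obtained for DmSGD in [1, Proposition 2]. By (5), no safe method is exact on all networks, however small its learning rate.

### 5.3 One-peer networks

**Theorem 3.** *Let $\lambda_2>0$. Inequalities (2), (3) and (4) remain true, with $2\lambda_2-1$ in place of $\lambda_2$ throughout, in each of the following cases. (Proof in Appendix C.)*

*(a) $A_T$ is measured only on the directed rings $\frac12(I+\Pi)$.*

*(b) The method averages one vector per round, and $A_T$ is measured on sequences of perfect matchings with weights $\frac12$.*

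So symmetry in every round does not help a one-vector method if the partners can change arbitrarily.

The bounds also apply to performance on independent random matchings, because the expected output equals the output on $\mathbb EW_k$. For $n\ge4$, a one-vector method with bounded amplification on all matching schedules thus needs $\Omega(\kappa\log\frac1\epsilon)$ rounds on random matchings.

## 6. Methods That Attain the Limits

### 6.1 Momentum with the least bias

Put $\eta=\gamma/(1-\beta)$.

> **Algorithm 1 (DmSGD with look-ahead).** Set $\mathbf x^{(0)}=\mathbf z^{(0)}=0$ and iterate
> $$\mathbf z^{(k+1)}=W_k(\mathbf z^{(k)}-\eta\mathbf g^{(k)}),$$
> $$\mathbf x^{(k+1)}=(1-\beta)\mathbf z^{(k+1)}+\beta(\mathbf x^{(k)}-\tau\mathbf g^{(k)}).$$

On a static network, $\tau=0$ gives DmSGD. On one node, $\gamma=2\tau=2/L$ gives a constant-coefficient form of the optimized gradient method [26].

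**Theorem 4.** *Let the $f_i$ be convex and $L$-smooth. Suppose $0\le\beta<1$, $0\le\tau\le1/L$ and*
$$\gamma/2\le\beta\tau+(1-\beta)/L.\tag{6}$$
*(Proof in Appendix F.)*

*(a) For all doubly stochastic $W_k$, we have $\|\mathbf x^{(k)}\|\le Ck\|\nabla F(\mathbf 0)\|$, with $C$ depending only on $\gamma,\beta,\tau$. Hence Algorithm 1 is safe.*

*(b) On every static network the iterates converge, provided the $f_i$ are strongly convex and $L'$-smooth for some $L'<L$.*

*(c) Let $\rho(W)\le\rho$. If $\eta\ge2/L$, the choice $\gamma=2/L$, $\tau=1/L$, $\beta=1-r$ gives*
$$S(W)\le\frac\eta2\cdot\frac{1+\rho}{1-\rho}-\frac1L.$$
*If $\eta<2/L$, DSGD with $K=\lfloor r\rfloor$ rounds per gradient and step $K\eta$ is safe and gives*
$$S(W)\le\frac2L\cdot\frac{\rho^K}{1-\rho^K}.$$

For $\eta\ge2/L$, bound (4) is therefore attained on every positive semidefinite network. For smaller $\eta$, bound (5) is tight up to a factor two and the rounding of $r$.

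### 6.2 Exact convergence at the optimal rate

A method that knows $\mu$ can be exact. Let $\varphi=F-\frac\mu2\|\cdot\|^2$. The next method uses the dual-free construction of [27].

> **Algorithm 2.** Set $\mathbf x^{(0)}=0$ and $\mathbf z^{(0)}=-\frac1\mu W_0'\nabla\varphi(\mathbf 0)$, and iterate
> $$\mathbf x^{(k+1)}=(1-\tfrac1\kappa)\mathbf x^{(k)}+\tfrac1\kappa\mathbf z^{(k)},$$
> $$\mathbf z^{(k+1)}=W_{k+1}'\Big(\mathbf z^{(k)}-\tfrac1\mu\big[\nabla\varphi(\mathbf x^{(k+1)})-\nabla\varphi(\mathbf x^{(k)})\big]\Big).$$

Here $W'_0,W'_1,\dots$ are the weight matrices of successive rounds. The method uses one gradient and one message per round, and no information about the network.

**Theorem 5.** *Assume A.2. (Proof in Appendix G.)*

*(a) If the $W'_k$ are doubly stochastic and $\|W'_k-J\|\le\rho\le1$, Algorithm 2 satisfies*
$$\frac{\|\mathbf x^{(k)}-\mathbf x^\star\|}{\sqrt n}\le3R\Big(1-\frac{1-\rho}{20\kappa}\Big)^k.$$
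*In particular, $A_T\le4$.*

*(b) Consider classical dual ascent,*
$$\mathbf x^{(k)}=\nabla F^*(\mathbf y^{(k)}),\qquad\mathbf y^{(k+1)}=\mathbf y^{(k)}-\tfrac\mu2(I-W)\mathbf x^{(k)},$$
*where $F^*$ is the convex conjugate and $\mathbf y^{(0)}=0$. It has $A_T\le2$, and on symmetric networks*
$$\frac1n\|\mathbf x^{(T)}-\mathbf x^\star\|^2\le\frac{2b^2}{\mu^2(1-\lambda_2)T}.$$

For $W_0\succeq0$, part (a) matches (2). Part (b) matches (3) for bounded $A_T$ and $\delta T\ge1$.

### 6.3 Comparison with existing methods

The proof of Theorem 2 shows that a safe method satisfies
$$\liminf_{t\uparrow1}G(t,w)\ge\frac\eta{1-w}-\frac\eta2-\frac1L\qquad(-1<w<1).\tag{7}$$
Letting $w\uparrow1$ gives the necessary conditions in Table 2. Sufficiency in the first two rows follows from Theorem 4.

| Method | $G(\zeta,w)$ | Safe? |
|---|---|---|
| DSGD | $\frac{\gamma w\zeta}{1-w\zeta}$ | iff $\gamma\le\frac2L$ |
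| DmSGD | $\frac{\gamma w\zeta}{(1-w\zeta)(1-\beta\zeta)}$ | iff $\gamma\le\frac{2(1-\beta)}L$ |
| DA-DmSGD [4] | $\frac{\gamma w\zeta}{(1-w\zeta)(1-\beta w\zeta)}$ | only if $\gamma\le\frac{2(1-\beta)^2}{(1+\beta)L}$ |
| DecentLaM [1], $\beta>0$ | $\frac{\gamma w\zeta}{1-(w+\beta)\zeta+\beta\zeta^2}$ | never |
| D² [9] | $\frac{\gamma w\zeta(1-\zeta)}{1-2w\zeta+w\zeta^2}$ | never |
| Gradient tracking [11] | $\frac{\gamma\zeta(1-\zeta)}{(1-w\zeta)^2}$ | never |

*Table 2. Safety of common methods.*

## 7. Conclusion

A linear method cannot be accelerated, unbiased and robust to directed links all at once. Among safe time-invariant methods, the momentum-incurred bias of DmSGD is optimal to leading order.

The lower bounds concern one fixed set of coefficients run on several networks. They do not forbid retuning a method for a known directed network. They also do not cover nonlinear methods that detect the topology or adapt their coefficients while running. The limits of those methods remain open.

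## A. Preliminary

We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and write $\mathrm i=\sqrt{-1}$. A Hermitian matrix then becomes a symmetric matrix with the same eigenvalues. We use the following classical facts.

**Hadamard's theorems.** If $u$ is bounded and analytic on a closed horizontal strip, then $\log\sup_{\operatorname{Im}\theta=y}|u(\theta)|$ is convex in $y$. If $u$ is analytic on a disc centered at $0$, then $\log\max_{|w|=s}|u(w)|$ is convex in $\log s$.

**Harnack's inequality.** If $u\ge0$ is harmonic on the unit disc and $-1<s\le t<1$, then
$$u(s)\ge u(t)\,\frac{1-t}{1+t}\cdot\frac{1+s}{1-s}.$$

**Von Neumann's inequality.** If $\|M\|\le\rho$ and $u$ is analytic near $\{|w|\le\rho\}$, then $\|u(M)\|\le\max_{|w|\le\rho}|u(w)|$.

**Abel means.** A bounded sequence satisfies $\limsup_{t\uparrow1}|(1-t)\sum_ka_kt^k|\le\limsup_k|a_k|$.

**Smoothness.** Let $D_u(x,y)=u(x)-u(y)-\langle\nabla u(y),x-y\rangle$. If $u$ is convex and $L$-smooth, then
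$$D_u(x,y)\ge\tfrac1{2L}\|\nabla u(x)-\nabla u(y)\|^2.\tag{8}$$
Adding the two orderings gives cocoercivity: $\langle\nabla u(x)-\nabla u(y),x-y\rangle\ge\frac1L\|\nabla u(x)-\nabla u(y)\|^2$.

## B. Stability of DecentLaM (Proof of Proposition 1)

With $a=1-\gamma h\in[0,1)$, recursion (1) reads
$$\mathbf x^{(k+1)}=(aW_k+\beta I)\mathbf x^{(k)}-\beta\mathbf x^{(k-1)}.$$
For $0<q<1$, let $\mathcal E_q$ be the open ellipse centered at $0$ with real semi-axis $1+q$ and imaginary semi-axis $1-q$. The map $\sigma\mapsto\sigma+q/\sigma$ sends the unit circle onto its boundary, and $\{|\sigma|>1\}$ onto its exterior. So both roots of $\sigma^2-v\sigma+q$ lie in the open unit disc exactly when $v\in\mathcal E_q$.

**(a)** Stability means $aw+\beta\in\mathcal E_\beta$ for all eigenvalues $w$ and all $a\in[0,1)$. The ellipse is convex and contains $\beta$, so this is equivalent to $w+\beta\in\overline{\mathcal E_\beta}$. The eight-node static exponential graph $\frac14(I+\Pi+\Pi^2+\Pi^4)$ has an eigenvalue with imaginary part $\frac14(1+2^{-1/2})>0.42$, which gives the entry in Table 1.

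**(b)** On an eigenvector of $\Pi$ with eigenvalue $\mathrm i$, the matrices of one period act as $\frac{1+\mathrm i}2,0,1,\dots,1$. Let
$$N(w)=\begin{pmatrix}w+\beta&-\beta\\1&0\end{pmatrix}.$$
At $a=1$ the period map is $N(1)^{s-2}N(0)N(\frac{1+\mathrm i}2)$, with determinant $\beta^s$. The vector $N(0)e_1=(\beta,1)^T$ is an eigenvector of $N(1)$ with eigenvalue $\beta$. Hence the trace has imaginary part
$$\tfrac12e_1^TN(1)^{s-2}N(0)e_1=\tfrac12\beta^{s-1}>\tfrac13\ge1-\beta^s.$$
So the period map has an eigenvalue of modulus greater than one. This persists for $a$ near $1$.

**(c)** The average of the models is stable by (a). On $\mathbf 1^\perp$ we have $\mathbb EW_k=\mathbb EW_k^2=qI$, where $q=\frac{n-2}{2(n-1)}$. There
$$\mathbf x^{(k+1)}=(aq+\beta)\mathbf x^{(k)}-\beta\mathbf x^{(k-1)}+\boldsymbol\xi_k,$$
with martingale differences satisfying $\mathbb E\|\boldsymbol\xi_k\|^2=a^2q(1-q)\,\mathbb E\|\mathbf x^{(k)}\|^2$.

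Thus $\mathbb E\|\mathbf x^{(k)}\|^2$ solves a renewal equation with summable forcing. Its kernel is $a^2q(1-q)$ times the squared impulse response of the deterministic part. By the variance formula for a second-order autoregression, the kernel has total mass
$$m(a)=\frac{a^2q(1-q)(1+\beta)}{(1-\beta)(1-aq)(1+2\beta+aq)}.$$
The solution is summable if $m(a)<1$ and unbounded if $m(a)>1$. For $n\ge4$ the function $m$ is strictly increasing, and for $n=2$ it vanishes. So stability is equivalent to $m(1)\le1$, which rearranges to $2\beta^2-\beta/(n-1)\le1$. ∎

## C. Fundamental Supporting Lemmas

On a quadratic problem, a linear method outputs
$$\mathbf x^{(T)}=P(\mathbf H,W)\,\mathbf c.$$
Here $\mathbf H$ applies $H_i$ at node $i$, and $P$ is a real linear combination of words in $\mathbf H$, resolvents $(\mathbf H+aI)^{-1}$, and $W$. Each word contains $W$ at most $T$ times. We may evaluate $P$ at other pairs of matrices.

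**Lemma 1 (Directed rings imitate every matrix).** *Let $H$ be a Hermitian $2\times2$ matrix with spectrum in $[\mu,L]$. For every $M\in\mathbb C^{2\times2}$,*
$$\mu\|P(H,M)\|\le\sqrt2\,A_T\max\{1,\|M\|\}^T.$$

*Proof.* By continuity, the bound defining $A_T$ also holds for $W=\Pi$.

First let $M=U$ be unitary. On nodes $0,\dots,n-1$, with $n\ge2T$, put $H_i=U^iHU^{-i}$ and $c_i=U^ic$. Compare this run with the same program run on the data $(H,U,c)$. By induction, after $k$ rounds every vector stored at a node $i\le n-1-k$ is $U^i$ times its counterpart. So at least half of the nodes output a vector of norm $\|P(H,U)c\|$. Since $R=\|c\|/\mu$, the bound follows.

Next let $\|M\|\le1$, with singular value decomposition $M=U_1\operatorname{diag}(s_1,s_2)U_2$. The matrix $P(H,U_1\operatorname{diag}(z_1,z_2)U_2)$ is a polynomial in $(z_1,z_2)$. By the maximum principle, its norm on the closed bidisc is largest at some point with $|z_1|=|z_2|=1$. At such a point the second argument is unitary.

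Finally let $\|M\|>1$. Apply the maximum principle on the unit disc to the polynomial $z\mapsto z^{T}P\big(H,M/(z\|M\|)\big)$, and evaluate at $z=1/\|M\|$. ∎

**Proof of Remark 1.** Unitaries of finite order without the eigenvalue $1$ are dense. If $U$ is one of them and $U^n=I$, then $\sum_{i<n}U^i=0$. On $W=\rho_0\Pi+(1-\rho_0)J$, the construction above gives the outputs $U^iP(H,\rho_0U)c$. So Lemma 1 holds with $\|M\|/\rho_0$ in place of $\|M\|$. This replaces $A_T$ by $A_T\rho_0^{-T}$ in Appendix D. ∎

**Lemma 2 (Matchings imitate directed rings).** *In both cases of Theorem 3, Lemma 1 holds with $P(H,\frac12(I+M))$ in place of $P(H,M)$.*

*Proof.* It suffices to treat a unitary $M=U$. Case (a) follows from the same ring construction.

For case (b), run the program on $(H,\frac12(I+U),c)$. Let $y_k\in\mathbb R^4$ be the single vector averaged in round $k$. Since $\|Uy_k\|=\|y_k\|$, some hyperplane reflection $Q_k$ satisfies $Q_ky_k=Uy_k$.

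Draw $O_1,\dots,O_n$ independently from Haar measure on $O(4)$, with $n$ even. Put $H_i=O_iHO_i^T$ and $c_i=O_ic$. Partition $SO(4)$ into finitely many measurable cells of diameter at most $\varepsilon$.

By the law of large numbers, a cell $\mathcal C$ and its image $\mathcal CQ_k$ contain the same number of points up to $o(n)$. The images partition the other component of $O(4)$. Match the points of $\mathcal C$ with those of $\mathcal CQ_k$, and match the leftover points arbitrarily. This gives a perfect matching $\pi_k$ with
$$\|O_{\pi_k(i)}-O_iQ_k\|\le\varepsilon$$
at all but $o(n)$ nodes.

Averaging $(O_iy_k)_i$ along $\pi_k$ therefore gives $(O_i\frac12(I+U)y_k)_i$, up to a root-mean-square error $O(\varepsilon)+o(1)$. The program has finitely many steps, and each is Lipschitz uniformly in $n$. So its output is $(O_iP(H,\frac12(I+U))c)_i$ up to an error of the same form. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

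**Proof of Theorem 3.** The proofs of (2)–(4) use $A_T$ only through Lemma 1. Apply them to $P(H,\frac12(I+M))$ and $G(\zeta,\frac{1+w}2)$. This leaves $\eta$ unchanged and turns the eigenvalue $\lambda_2$ into $2\lambda_2-1$. ∎

## D. Lower Bounds for Arbitrary Schedules

Fix real numbers $\nu\ge2$ and $\kappa'$ with $4\nu^2\le\kappa'\le\kappa$. Write $w=\lambda_2(W_0)$ and $\Lambda=\operatorname{diag}(1,w)$.

### D.1 Test problems

By vertex-transitivity, the rows of the spectral projection of $W_0$ for $w$ have equal norms. Normalizing them gives unit vectors $u_i$ with
$$\sum_j(W_0)_{ij}u_j=wu_i,\qquad\sum_iu_i=0.$$
Define isometries $V_i:\mathbb R^2\to\mathbb R^{1+n}$ by $V_i(a,a')=(a,a'u_i)$. They satisfy $\sum_j(W_0)_{ij}V_j=V_i\Lambda$.

Let $O_\theta$ be the plane rotation by $\theta$. Put $H=\mu\operatorname{diag}(1,\kappa')$ and $H_\theta=O_\theta HO_\theta^{-1}$. The test problem is
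$$H_i=V_iH_\theta V_i^T+\mu(I-V_iV_i^T),\qquad c_i=\mu V_ie_1.$$
It has $R=1$. With $k(\theta)=\cos^2\theta+\kappa'\sin^2\theta$, direct substitution gives
$$x^\star=\Big(\frac1{k(\theta)},0\Big),\qquad b=\frac{\mu(\kappa'-1)|\sin\theta\cos\theta|}{k(\theta)}\le\frac\mu2\sqrt{\kappa'}.\tag{9}$$
Every step of the method preserves stacked vectors of the form $(V_ia)_i$. Hence $\bar x^{(T)}=(p(\theta),0)$, where
$$p(\theta)=\mu\,e_1^TP(H_\theta,\Lambda)e_1.$$
Let $\varepsilon=\sup_{\theta\in\mathbb R}|p(\theta)-1/k(\theta)|$.

### D.2 Complex angles

Put $v=O_\theta^{-1}e_1=(\cos\theta,-\sin\theta)^T$. Conjugating every word in $P$ gives
$$p(\theta)=\mu\,v^TP(H,M)\,v,\qquad M=O_\theta^{-1}\Lambda O_\theta=wI+(1-w)vv^T.$$
This formula extends $p$ to a periodic entire function.

Let $\operatorname{Im}\theta=y$. Then $v^Tv=1$ and $\|v\|^2=\cosh2y$. The matrix $M$ has eigenvalues $1$ and $w$, so its singular values are some $N\ge1$ and $|w|/N$. Computing its Frobenius norm gives
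$$N^2+\frac{w^2}{N^2}=1+w^2+(1-w)^2\sinh^22y.$$
Equivalently, $(N^2-1)(1-w^2/N^2)=(1-w)^2\sinh^22y$. Therefore $N^2\le1+\delta\sinh^22y$, and Lemma 1 yields
$$|p(\theta)|\le\sqrt2\,A_T\cosh(2y)\exp\big(\tfrac12\delta T\sinh^22y\big).\tag{10}$$

Define $y_0>0$ by $\tanh y_0=1/\sqrt{\kappa'}$, and take $y=\nu y_0$. Since $\kappa'\ge4\nu^2\ge16$, we have $2y\le2.05\,\nu/\sqrt{\kappa'}\le1.025$. Hence $\cosh2y\le1.6$ and $\sinh^22y\le6\nu^2/\kappa'$. On this line, (10) gives
$$|p(\theta)|\le3A_T\exp(3\nu^2\delta T/\kappa').\tag{11}$$

### D.3 The pole

We can factor $k(\theta)=\sin(\theta-\mathrm iy_0)\sin(\theta+\mathrm iy_0)/\sinh^2y_0$. Define
$$u(\theta)=\frac{\sin(\theta-\mathrm iy_0)}{\sin(\theta+\mathrm iy_0)}\Big(p(\theta)-\frac1{k(\theta)}\Big)=\frac{\sin(\theta-\mathrm iy_0)}{\sin(\theta+\mathrm iy_0)}\,p(\theta)-\frac{\sinh^2y_0}{\sin^2(\theta+\mathrm iy_0)}.$$
This function is periodic and analytic for $\operatorname{Im}\theta\ge0$. Both fractions in the last expression have modulus at most one there, because $|\sin(s+\mathrm iy)|^2=\sin^2s+\sinh^2y$. We obtain three estimates:

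- $|u|\le\varepsilon$ on the real line;
- $|u|\le4A_T\exp(3\nu^2\delta T/\kappa')$ on $\operatorname{Im}\theta=\nu y_0$, by (11);
- $|u(\mathrm iy_0)|=\frac1{4\cosh^2y_0}=\frac14(1-1/\kappa')\ge\frac15$.

Hadamard's three-lines theorem now gives
$$5^{-\nu}\le\varepsilon^{\nu-1}\cdot4A_T\exp(3\nu^2\delta T/\kappa').\tag{12}$$

**Proof of Theorem 1.** Take $\nu=2$ and $\kappa'=\kappa$ in (12), and use $\varepsilon\le E_T$. ∎

**Proof of Corollary 1.** By (2),
$$T\ge\frac{\kappa}{12\delta}\log\frac1{100\sqrt\epsilon}\ge\frac{\kappa}{48(1-\lambda_2)}\log\frac1\epsilon.$$
Theorem 5(a) gives the upper bound, since $\rho(W_0)=\lambda_2$. ∎

**Proof of Corollary 2.** Take $\nu=2+\log A_T$ and $\kappa'=4\nu^2+\nu\delta T$. Then $4A_T\le e^\nu$, and the exponential in (12) is at most $e^{3\nu}$. Since $\nu/(\nu-1)\le2$, we get $\varepsilon\ge(5e^4)^{-2}>10^{-5}$. By (9), the hypothesis gives $\varepsilon\le10^{-6}+\frac12B\mu\sqrt{\kappa'}$. Together these imply (3). ∎

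## E. Lower Bounds for Constant Hyper-Parameters (Proof of Theorem 2)

**A bounded analytic function.** Define the formal power series
$$\phi(\zeta,w)=\frac{LG(\zeta,w)}{2+LG(\zeta,w)}.$$
For $0\le s<1$, run the method on
$$H=\frac L2\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad M=\operatorname{diag}(w,w'),\qquad c=\frac L2e_1.$$
Let $X$ and $X'$ be the generating functions of the two coordinates of the iterates. They satisfy
$$X=\phi(\zeta,w)\Big(\frac1{1-\zeta}-sX'\Big),\qquad X'=-s\,\phi(\zeta,w')X.$$
Eliminating $X'$ gives
$$\big(1-s^2\phi(\zeta,w)\phi(\zeta,w')\big)(1-\zeta)X=\phi(\zeta,w).\tag{13}$$

By safety and Lemma 1, $X$ converges locally uniformly where $|\zeta|\max\{1,|w|,|w'|\}<1$. Taking $s=0$ shows that $\phi$ is analytic on
$$\Omega=\{(\zeta,w):|\zeta|<1,\ |\zeta w|<1\}.$$
The first factor in (13) cannot vanish. If it did, (13) would force $\phi(\zeta,w)=0$, and the factor would equal one. Hence $\phi(\zeta,w)\phi(\zeta,w')\notin(1,\infty)$. Choosing $w'=\bar w$ gives
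$$|\phi(t,w)|\le1\qquad\text{for }0<t<1,\ |w|<1/t.\tag{14}$$

Choosing $w'=w$ shows that $\phi$ omits $(1,\infty)$. Since $\phi(0,w)=0$, the open mapping theorem shows that it also omits $1$. So $1+LG=\frac{1+\phi}{1-\phi}$ is analytic on $\Omega$. Its real part is nonnegative on the set in (14).

**Part (a).** Apply Harnack's inequality to $z\mapsto\operatorname{Re}(1+LG(t,z/t))$. For $-1<w<1$ it gives
$$1+LG(t,w)\ge\big(1+LG(t,1)\big)\,\frac{1-t}{1+t}\cdot\frac{1+wt}{1-wt}.$$
Letting $t\uparrow1$ proves (7).

Let $G_*$ be the right side of (4). We may assume $G_*>0$. Take $d=1$ and $H_i=h$, and let $\mathbf c$ be an eigenvector of $W$ for $\lambda_2$. Then $x^\star=0$, $\|\mathbf c\|=\sqrt n\,b$, and $\mathbf x^{(k)}=a_k\mathbf c$ for scalars $a_k$. If $(a_k)$ is unbounded, we are done. Otherwise, for $t$ near $1$,
$$(1-t)\sum_ka_kt^k=\frac{G(t,\lambda_2)}{1+hG(t,\lambda_2)}.\tag{15}$$
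By (7) and Abel means, $\limsup|a_k|\ge G_*/(1+hG_*)$. Let $h\downarrow0$.

**Part (b).** By the definition of $\eta$, $\log\phi(t,1)\sim-r(1-t)$ as $t\uparrow1$. Apply the three-circles theorem with radii $\rho<1<1/t$, using (14):
$$\log\max_{|w|=\rho}|\phi(t,w)|\ge\frac{\log(t\rho)}{\log t}\,\log\phi(t,1)\longrightarrow r\log\rho.$$
By Montel's theorem, $\phi(t,\cdot)$ converges locally uniformly on the unit disc along some sequence $t\uparrow1$. The limit $\phi_*$ satisfies $\max_{|w|=\rho}|\phi_*(w)|\ge\rho^r$.

For an $n$-th root of unity $\omega\ne1$, take $W=\rho\Pi+(1-\rho)J$, $c_i=\omega^i\in\mathbb C$ and $h=L/2$. The analogue of (15) has right side $\frac2L\phi(t,\rho\omega)$. So $S(W)\ge\frac2L|\phi_*(\rho\omega)|$. Roots of unity are dense, so the supremum in (5) is at least $2\rho^r/L$.

Put $\sigma=r\log(1/\rho)$. Apply (a) to $\rho I+(1-\rho)J$, and use $\frac{1+\rho}{1-\rho}\ge2/\log(1/\rho)$. The supremum is then also at least $(2/\sigma-1)/L$. Finally,
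$$\max\{2/\sigma-1,\ 2e^{-\sigma}\}\ge\frac1{e^\sigma-1},$$
by the first term when $\sigma\le1$ and by the second when $\sigma\ge1$. This is (5). ∎

## F. Analysis of Algorithm 1 (Proof of Theorem 4)

**Descent inequality.** Fix any $\mathbf x^\circ$. Put $\mathbf g^\circ=\nabla F(\mathbf x^\circ)$ and $\mathbf z^\circ=\mathbf x^\circ+\frac{\beta\tau}{1-\beta}\mathbf g^\circ$. Tildes denote differences from these values. Define
$$U_k=D_F(\mathbf x^{(k)},\mathbf x^\circ)-\tfrac\tau2\|\tilde{\mathbf g}^{(k)}\|^2,\qquad\mathcal V_k=\tfrac{1-\beta}{2\eta}\|\tilde{\mathbf z}^{(k)}\|^2+\beta U_{k-1}.$$
By (8) and $\tau\le1/L$, we have $U_k\ge0$ and
$$\langle\tilde{\mathbf g}^{(k)},\tilde{\mathbf x}^{(k)}-\tilde{\mathbf x}^{(k-1)}+\tau\tilde{\mathbf g}^{(k-1)}\rangle\ge U_k-U_{k-1}+\tau\|\tilde{\mathbf g}^{(k)}\|^2.$$
For $k\ge1$, the update of $\mathbf x$ gives
$$(1-\beta)\tilde{\mathbf z}^{(k)}=(1-\beta)\tilde{\mathbf x}^{(k)}+\beta\big(\tilde{\mathbf x}^{(k)}-\tilde{\mathbf x}^{(k-1)}+\tau\tilde{\mathbf g}^{(k-1)}\big).$$
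Expanding the square and using (6), we get
$$\tfrac{1-\beta}{2\eta}\|\tilde{\mathbf z}^{(k)}-\eta\tilde{\mathbf g}^{(k)}\|^2+\beta U_k\le\mathcal V_k-(1-\beta)\Big(\langle\tilde{\mathbf g}^{(k)},\tilde{\mathbf x}^{(k)}\rangle-\tfrac1L\|\tilde{\mathbf g}^{(k)}\|^2\Big).\tag{16}$$
The last bracket is nonnegative by cocoercivity.

**(a)** Take $\mathbf x^\circ=0$. Then $\tilde{\mathbf z}^{(k+1)}$ differs from $W_k(\tilde{\mathbf z}^{(k)}-\eta\tilde{\mathbf g}^{(k)})$ by $O(\|\mathbf g^\circ\|)$. Since $\|W_k\|\le1$, (16) gives
$$\sqrt{\mathcal V_{k+1}}\le\sqrt{\mathcal V_k}+O(\|\mathbf g^\circ\|).$$
Also $\mathcal V_1=O(\|\mathbf g^\circ\|^2)$, so $\|\tilde{\mathbf z}^{(k)}\|=O(k\|\mathbf g^\circ\|)$. A gradient step of size $\tau$ is nonexpansive, so
$$\|\tilde{\mathbf x}^{(k)}\|\le(1-\beta)\|\tilde{\mathbf z}^{(k)}\|+\beta\|\tilde{\mathbf x}^{(k-1)}\|.$$
The claim follows.

**(b)** On the subspace $J\mathbf g=0$, define
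$$\Gamma=\eta W(I-W)^{-1}+\tfrac{\beta\tau}{1-\beta}I.$$
The operator $(I+W)(I-W)^{-1}$ is monotone there, because $\langle(I+W)\mathbf y,(I-W)\mathbf y\rangle\ge0$. With (6), this gives $\langle\mathbf g,\Gamma\mathbf g\rangle\ge-\frac1L\|\mathbf g\|^2$.

The map $\nabla F^*$ is continuous and $\frac1{L'}$-strongly monotone. Hence $(I-J)\nabla F^*+\Gamma$ is strongly monotone on the subspace, and it has a zero $\mathbf g^\circ$. With $\mathbf x^\circ=\nabla F^*(\mathbf g^\circ)$, the pair $(\mathbf x^\circ,\mathbf z^\circ)$ is a fixed point of Algorithm 1. Now (16) gives
$$\mathcal V_{k+1}\le\mathcal V_k-(1-\beta)\big(\tfrac1{L'}-\tfrac1L\big)\|\tilde{\mathbf g}^{(k)}\|^2.$$
So $\tilde{\mathbf g}^{(k)}\to0$, and strong convexity gives $\mathbf x^{(k)}\to\mathbf x^\circ$.

**(c)** If $H_i=hI$, the limit satisfies
$$\mathbf x^\circ-\mathbf x^\star=-(I+h\Gamma)^{-1}\Gamma\,\nabla F(\mathbf x^\star).$$
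For $\eta\ge2/L$, the stated parameters give $\Gamma=\frac2L\Phi(I-\Phi)^{-1}$, where
$$\Phi=(W+aI)(I+aW)^{-1},\qquad a=\frac{1-r}{1+r}\in[0,1).$$
By von Neumann's inequality, $\|\Phi\|\le q:=\frac{\rho+a}{1+a\rho}$ on the subspace. Therefore
$$\|(I+h\Gamma)^{-1}\Gamma\|=\tfrac2L\big\|\big(I-(1-\tfrac{2h}L)\Phi\big)^{-1}\Phi\big\|\le\frac2L\cdot\frac q{1-q}=\frac\eta2\cdot\frac{1+\rho}{1-\rho}-\frac1L.$$

For $\eta<2/L$, apply (a) and (b) with $\beta=0$, step $\gamma=K\eta\le2/L$ and matrix $W^K$. The limiting error $\mathbf e$ solves
$$\mathbf e=W^K\big((1-\gamma h)\mathbf e-\gamma\nabla F(\mathbf x^\star)\big),\qquad J\mathbf e=0.$$
Hence $\|\mathbf e\|\le\rho^K(\|\mathbf e\|+\gamma\sqrt n\,b)$, which gives the bound. ∎

## G. Analysis of the Exact Methods (Proof of Theorem 5)

**(a)** The function $\varphi$ is convex and $(L-\mu)$-smooth. Drop the iteration index, and mark the next iterate by $+$. Put
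$$\Delta=\nabla\varphi(\mathbf x^+)-\nabla\varphi(\mathbf x),\qquad\mathbf p=\nabla\varphi(\mathbf x^+)-\nabla\varphi(\mathbf x^\star),$$
$$\mathbf y=\mathbf z-\Delta/\mu-\mathbf x^\star,\qquad\mathbf y_\perp=(I-J)\mathbf y.$$
The algorithm preserves $J(\mu\mathbf z+\nabla\varphi(\mathbf x))=0$, so $J\mathbf p=-\mu J\mathbf y$. Its updates also give
$$\mathbf z-\mathbf x^+=(\kappa-1)(\mathbf x^+-\mathbf x),\qquad\|\mathbf z^+-\mathbf x^\star\|^2\le\|\mathbf y\|^2-(1-\rho^2)\|\mathbf y_\perp\|^2.$$

Let $\mathcal V=\frac\mu2\|\mathbf z-\mathbf x^\star\|^2+D_\varphi(\mathbf x^\star,\mathbf x)$. The three-point identity gives
$$D_\varphi(\mathbf x^\star,\mathbf x^+)-D_\varphi(\mathbf x^\star,\mathbf x)\le\langle\Delta,\mathbf x^+-\mathbf x^\star\rangle.$$
Cocoercivity gives $\langle\Delta,\mathbf z-\mathbf x^+\rangle\ge\|\Delta\|^2/\mu$. Expanding $\|\mathbf y\|^2$, we obtain
$$\mathcal V^+-\mathcal V\le-\tfrac1{2\mu}\|\Delta\|^2-\tfrac\m2(1-\rho^2)\|\mathbf y_\perp\|^2.\tag{17}$$

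Next let $\mathcal U=D_\varphi(\mathbf x,\mathbf x^\star)$ and
$$Q=\langle\mathbf p,\mathbf x^+-\mathbf x^\star\rangle=D_\varphi(\mathbf x^+,\mathbf x^\star)+D_\varphi(\mathbf x^\star,\mathbf x^+)\ge\|\mathbf p\|^2/L.$$
By convexity and Young's inequality,
$$\begin{aligned}(\kappa-1)(\mathcal U^+-\mathcal U)&\le\langle\mathbf p,\mathbf z-\mathbf x^+\rangle=-\mu\|J\mathbf y\|^2+\langle\mathbf p,\mathbf y_\perp+\Delta/\mu\rangle-Q\\&\le-\mu\|J\mathbf y\|^2-\tfrac Q2+L\|\mathbf y_\perp\|^2+\tfrac\kappa\mu\|\Delta\|^2.\end{aligned}\tag{18}$$

Set $\alpha=\frac{1-\rho^2}{4\kappa}$ and $\mathcal L=\mathcal V+\alpha(\kappa-1)\mathcal U$. In (17), averaging contributes the decrease $\frac{\mu}{2}(1-\rho^2)\|\mathbf y_\perp\|^2=2\alpha L\|\mathbf y_\perp\|^2$. Adding $\alpha$ times (18) therefore yields
$$\mathcal L^+-\mathcal L\le-\tfrac\alpha2Q-\alpha\mu\|\mathbf y\|^2\le-\tfrac\alpha2\mathcal L^+.$$

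Initially $\|\mathbf z^{(0)}-\mathbf x^\star\|\le2\sqrt nR$. The two divergences between $\mathbf 0$ and $\mathbf x^\star$ sum to
$$-\langle\nabla F(\mathbf 0),\mathbf x^\star\rangle-\mu\|\mathbf x^\star\|^2\le\tfrac14\mu nR^2.$$
So the initial value of $\mathcal L$ is at most $\frac94\mu nR^2$.

Put $q=1-\frac{1-\rho}{20\kappa}$. Since $(1+\alpha/2)^{-1/2}\le1-\alpha/5\le q$, we get $\|\mathbf z^{(k)}-\mathbf x^\star\|\le2.2\sqrt nRq^k$. The bound on $\mathbf x^{(k)}$ follows by induction, because $3(1-1/\kappa)+2.2/\kappa\le3q$.

**(b)** Let $\Psi(\mathbf y)=F^*(\mathbf y)-\langle\mathbf y,\mathbf x^\star\rangle+F(\mathbf x^\star)$. This function is convex and $\frac1\mu$-smooth. At $\mathbf y^{(k)}$ its gradient is $\mathbf e=\mathbf x^{(k)}-\mathbf x^\star$, and its value is
$$D_F(\mathbf x^\star,\mathbf x^{(k)})\ge\tfrac\mu2\|\mathbf e\|^2.$$

Since $\|W\|\le1$, we have $\|(I-W)\mathbf e\|^2\le2\langle\mathbf e,(I-W)\mathbf e\rangle$. Hence $\Psi$ does not increase along the iterates. Also
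$$\Psi(0)\le F(\mathbf 0)-\min F\le\tfrac12\mu nR^2,$$
so $A_T\le2$.

For symmetric $W$, the method is gradient descent with step $\mu/2$ on the convex, $\frac2\mu$-smooth function $\mathbf s\mapsto\Psi((I-W)^{1/2}\mathbf s)$. This function has minimum zero, attained at a point with $\|\mathbf s^\star\|^2\le nb^2/(1-\lambda_2)$. The standard rate of gradient descent gives $\Psi(\mathbf y^{(T)})\le\|\mathbf s^\star\|^2/(\mu T)$, which proves the claim. ∎
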